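# Least Squares Compressed Sensing Can Track a Changing Support at the Information Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalman filtered and least squares compressed sensing (KF-CS, LS-CS) causally reconstruct a sequence of $S$-sparse vectors in $\mathbb R^m$ whose nonzero entries follow random walks and whose support changes slowly. We determine how many measurements this task needs. Let up to $s$ coefficients enter and leave the support per frame, and let each frame supply $n\ll S$ fresh Gaussian measurements. We show that (a) for any causal estimator with small relative error, the worst-case error plus noise variance exceeds that of the genie-aided Kalman filter by a factor of order at least $(m/S)^{(2-\epsilon)s/n}$, and (b) a polynomial-time, fixed-memory variant of LS-CS attains the exponent $2+\epsilon$, on every admissible support sequence and over very long horizons. Tracking therefore has a sharp threshold, at
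$$\frac{2\log(m/S)}{\log\min\{\mathrm{SNR},\ \log(m/S)\}}$$
measurements per support addition, and an efficient algorithm reaches it.

## 1. Introduction

Vaswani [1] proved that KF-CS converges to the genie-aided Kalman filter (KF), which is the KF that is told the support. The proof needs the support to stop changing, and needs enough measurements to reconstruct each frame separately. Later stability results allow continual change [3, 4, 5], but they assume restricted isometry of order at least $S$ in every frame, and hence $n\ge S$. Message passing comes close to a support-aware estimator in experiments [6]. The survey [7] asks whether any algorithm for this problem can be shown to be nearly optimal, and proposes the genie-aided estimator as the benchmark.

The static problem suggests that optimality should be out of reach for efficient algorithms. A very sparse binary vector with $k$ nonzero entries can be recovered from $2k\log(m/k)/\log(1+\mathrm{SNR})$ Gaussian measurements [8]. The Lasso needs about $2k\log m$ [9], and the gap is believed to be computational [10].

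We show that tracking has no such gap. Our *main results* are the following.

(a) In Sec. 3 we bound the error of every causal estimator from below.

(b) In Sec. 4 we prove an upper bound with the same exponent for the algorithm of Sec. 2.

Sec. 5 deduces the distance from the genie-aided KF, an exact formula for the minimax error when noise dominates, and the measurement threshold. The threshold is $o(s\log(m/S))$ measurements per frame. This is fewer than $\ell_1$ methods need to find $s$ new coefficients even when everything else is known.

The lower bound uses the channel capacity argument familiar from static recovery [11, 12]. The upper bound borrows residual thresholding and successive cancellation from sparse superposition codes and ranked support detection [13, 14]. It is also related to spatial coupling [15] and to staggered multiple access [16]. Those works rely on a designed power profile, a known ranking, or a designed coupling. Here the matrices are i.i.d., the amplitudes are random, and the arrival times are unknown. The new steps are a separate renormalization of each past residual, and a telescoping bound that holds for random amplitudes (Lemma 2).

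*Problem Definition.* At frame $t\ge1$ we observe $A_t$ and
$$y_t=A_tx_t+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2I),\quad \sigma\ge0 .$$
The $n\times m$ matrices $A_t$ have i.i.d. $\mathcal N(0,1)$ entries. They vary with $t$, as in [7]. With one fixed matrix and $n\ll S$, even the genie would never observe most of the signal.

The supports $N_t$ are non-random and unknown. We use the random walk model of [1], with removals as in [2]: $x_0=0$, $N_0=\emptyset$, and
$$(x_t)_i=(x_{t-1})_i+\nu_{t,i}\ \ (i\in N_t),\qquad (x_t)_i=0\ \ (i\notin N_t),\qquad \nu_{t,i}\sim\mathcal N(0,q).$$
All matrices, noises and increments are independent. A *visit* is a maximal run of frames during which a given index lies in the support. A causal estimate $\hat x_t$ depends only on $(A_u,y_u)_{u\le t}$. We write $v_T$ and $A_T$ for the entries and columns indexed by $T$, and $'$ for transpose. Logarithms are natural.

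**Assumption 1 (support).** For a rate $s>0$ and an integer $\ell$, with $S:=s\ell$ an integer:

1. any $k$ consecutive frames contain at most $\lceil sk\rceil$ additions and at most $\lceil sk\rceil$ removals;
2. every visit lasts between $\ell/2$ and $\ell$ frames;
3. a removed index stays out of the support for at least $8\ell$ frames.

Thus $|N_t|\le S$, and the whole support may be replaced again and again. The rate $s$ may be below one, so $n=1$ is covered. Define
$$L=\log\frac mS,\qquad R=\frac{sL}{n},\qquad \mathcal E=qS\ell,\qquad g=\frac{qS^2}{n}=\frac{\mathcal E R}{L}.$$
Here $R$ is the amount of new support information per measurement, and $\mathcal E$ bounds the signal energy $\mathbb E\|x_t\|^2$. Sec. 5 shows that $\sigma^2$ plus the genie's worst-case error is of order $\sigma^2+g$.

**Assumption 2 (sizes).** For a given $\epsilon\in(0,1)$ and a sufficiently large constant $L_0(\epsilon)$,
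$$L\ge L_0(\epsilon),\qquad S\ge L^4,\qquad s\le n\le S/200,\qquad R\ge\epsilon .$$

This allows any sparsity from polylogarithmic up to a small fraction of $m$. Put $t_{\max}=\exp(S/L^3)$, which is much larger than $\ell\le SL/\epsilon$. The minimax error is
$$D^*=\inf_{\text{causal }\hat x}\ \sup_{(N_t)}\ \max_{t\le t_{\max}}\mathbb E\|x_t-\hat x_t\|^2,$$
where the supremum is over sequences satisfying Assumption 1. Let $D_{GA}$ be the same worst-case error for the genie-aided KF.

## 2. Renormalized Least Squares CS

The algorithm has two small constants $\delta,\eta$. It does not use $q$ or $\sigma$. Set
$$b=\lceil S/(\eta n)\rceil,\qquad M=nb,\qquad W=\lceil\ell/b\rceil+1 .$$
Block $\beta$ consists of frames $(\beta-1)b+1,\dots,\beta b$. Stack its observations into $\bar y_\beta\in\mathbb R^M$ and its matrices into $\bar A_\beta\in\mathbb R^{M\times m}$, with columns $a_{\beta j}$.

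> **Algorithm 1.** Start with $T_0=\emptyset$ and $\hat x_t=0$ for $t<b$. At the end of block $k$, run *test $k$* on the window $\mathcal W_k=\{\beta\ge1:\ k-2W<\beta\le k\}$.
>
> 1. **LS residuals.** For each $\beta\in\mathcal W_k$, compute $r_\beta=P_\beta\bar y_\beta$, where $P_\beta$ projects onto the orthogonal complement of the columns of $(\bar A_\beta)_{T_{k-1}}$.
> 2. **Additions.** Compute the scores
> $$\Gamma_j=\sum_{\beta\in\mathcal W_k}\frac{(a_{\beta j}'r_\beta)^2}{\|r_\beta\|^2}\qquad(0/0:=0).$$
> Add each $j$ that has $\Gamma_j>2(1+\delta)L$ and was not added at any of the previous $5W$ tests.
> 3. **Deletions.** Let $T_k$ be the set of indices added at tests $k-3W+1,\dots,k$.
> 4. **Output.** For $kb\le t<(k+1)b$, set $\hat x_t=(\bar A_k)_{T_k}^\dagger\bar y_k$ on $T_k$, and zero elsewhere.

The algorithm stores $2W$ blocks. Its cost per test is polynomial and does not grow with $t$.

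The following heuristic explains the score. Suppose all coefficients grew along the same curve and were detected in order of arrival. Let $z(a)$ be the residual variance in the block of age $a$. Older blocks are cleaner, because more of their coefficients have been found. The oldest missed coefficient has squared value $(z(a)-z(a+1))/(sb)$ in the block of age $a$. Its score is therefore about
$$\frac ns\sum_a\frac{z(a)-z(a+1)}{z(a)}\approx\frac ns\log\frac{z(0)}{z(\infty)} .$$
This reaches $2L$ when $z(0)=z(\infty)e^{2R}$. Sec. 4 makes the argument rigorous for random walks, which need not be detected in order.

## 3. A Lower Bound for All Causal Estimators

**Theorem 1.** Under Assumption 2, either $D^*\ge(\epsilon/80)^4\mathcal E$, or
$$\sigma^2+D^*\ge(\sigma^2+g/200)\,e^{(2-\epsilon)R}.$$

*Proof:* Put $\lambda=\epsilon/80$, and take an estimator with worst-case error $D\le\lambda^4\mathcal E$. Form $S$ disjoint pools of $\lfloor m/S\rfloor$ indices. At frame $\lceil i/s\rceil$, add an independent uniform index $I_i$ from pool $i$, and keep it for $\ell$ frames. Every outcome satisfies Assumption 1. Up to frame $\ell$ the supports are nested, as in [1].

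Let $b_1=\lfloor S/(8n)\rfloor$, so that $S/(9n)\le b_1\le\ell/8$. Let $\ell_1$ be the largest multiple of $b_1$ not exceeding $\ell/2$. Let $Y$ be the observations in frames $\ell-\ell_1+1,\dots,\ell$, and let $Y^-$ be the earlier ones. Let $\mathbf I$ list the $K\ge s\ell_1\ge S/4$ indices added in these $\ell_1$ frames. All entropies below are conditioned on the matrices.

*The observations reveal most of $\mathbf I$.* Guess $I_i$ as the position of the largest entry of $|\hat x_\ell|$ in pool $i$. A wrong guess contributes at least $(x_\ell)_{I_i}^2/2$ to the squared error. At most $\lambda S+1$ coefficients are younger than $\lambda\ell$ frames. Each of the others has square at least $\lambda^3\ell q$, except with probability at most $\lambda$. The expected number of wrong guesses is thus at most
$$2\lambda S+1+\frac{2D}{\lambda^3\ell q}\le5\lambda S\le\frac{\epsilon K}4 .$$
The entries of $\mathbf I$ are independent of each other and of $Y^-$. For large $L$, Fano's inequality gives
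$$h(Y\mid Y^-)-h(Y\mid Y^-,\mathbf I)\ge(1-\epsilon/2)\,s\ell_1L.\tag{1}$$

*The first entropy is small.* Predicting $y_t$ by $A_t\hat x_{t-1}$ gives mean square error at most $\sigma^2+D+qS$ per entry. Hence
$$h(Y\mid Y^-)\le\tfrac{n\ell_1}2\log\big(2\pi e(\sigma^2+D+qS)\big).\tag{2}$$

*The second entropy is large.* Split $Y$ into groups of $b_1$ frames, each with $M_1=nb_1$ entries. Condition a group also on all earlier observations, all the indices, and the signal just before the group. It is then Gaussian with covariance at least $\sigma^2I+G\circ Q$. Here $\circ$ is the entrywise product, $G$ is the Gram matrix of the $M_1$ measurement rows restricted to the $\lfloor S/2\rfloor$ oldest coefficients, and $Q$ has entry $q\min(u,v)$ for rows in frames $u,v$ of the group.

The Minkowski and Oppenheim determinant inequalities [17] give
$$\det(\sigma^2I+G\circ Q)^{1/M_1}\ge\sigma^2+\Big(\det G\prod_iQ_{ii}\Big)^{1/M_1}\ge\sigma^2+\frac{qb_1}{e}(\det G)^{1/M_1}.$$
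The Wishart determinant $\det G$ is a product of $M_1$ chi-square variables, each with at least $S/4+2$ degrees of freedom. Since $\mathbb E\log\chi^2_k\ge\log(k-2)$, we get $\mathbb E\log\det G\ge M_1\log(S/4)$. Also $qb_1S/(4e)\ge g/100$. Convexity of $u\mapsto\log(\sigma^2+e^u)$ now yields
$$h(Y\mid Y^-,\mathbf I)\ge\tfrac{n\ell_1}2\log\big(2\pi e(\sigma^2+g/100)\big).\tag{3}$$
Combine (1)–(3) and use $qS\le g/200$. $\blacksquare$

## 4. Attaining the Lower Bound

Lemma 1 bounds the false additions. Lemma 2 constructs a deterministic profile $z(a)$ for the residual levels. Lemma 3 bounds the energy of coefficients that are too small to be detected under this profile. Lemma 4 shows that the other missed coefficients carry almost no energy. An induction over the tests then gives Theorem 2.

Throughout, Assumptions 1 and 2 hold, and
$$(\sigma^2+Cg)\,e^{(2+\epsilon)R}\le\mathcal E/C.\tag{4}$$
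This says that the error bound to be proved is a small fraction of the signal energy. Given $\epsilon$, we choose $\delta\le1/10$ small, then $\eta$ small, then $C$ large, and finally $L_0$ large. The letter $c$ denotes positive absolute constants. Put
$$\kappa=\lceil sb\rceil,\quad H=\Big\lfloor\frac{\ell}{2b}\Big\rfloor-1,\quad f=\Big\lceil \frac S{L^2}\Big\rceil,\quad d=Sbq,\quad z_*=\sigma^2+\frac{100d}{\delta^2}.$$
Condition (4) forces $R\le\log L$. Since $S/\eta\le M\le2S/\eta$ and $sb=MR/L$, we have
$$\frac{\eta L}{2\log L}\le\frac\ell b\le\frac{\eta L}\epsilon,\qquad Wb\le1.1\,\ell,\qquad \frac SL\le sb\le\kappa\le(1+\delta)sb,\qquad d\le\frac{2g}\eta .$$
We take $C$ large enough that $z_*+g\le\sigma^2+Cg$.

### 4.1. False additions

Call a pair $(j,k)$ *null* if $j$ is outside the support throughout $\mathcal W_k$. A *false addition* is an addition at a null pair.

**Lemma 1.** Any given $8W$ consecutive tests make fewer than $f$ false additions, with probability at least $1-e^{-f}$.

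*Proof:* Since $W\le2\eta L/\epsilon$, a Chernoff bound gives, for small $\eta$,
$$\pi_0:=\Pr\big(\chi^2_{2W}>2(1+\delta)L\big)\le(4/\delta)^We^{-(1+\delta)(1-\delta/4)L}\le e^{-(1+\delta/4)L}.$$
For a set $\mathcal B$ of pairs, the *$\mathcal B$-run* is Algorithm 1 with the additions in $\mathcal B$ forbidden. We claim that, in every $\mathcal B$-run, any $u$ distinct null pairs are all added with probability at most $\pi_0^u$.

We use induction on $u$. Among the pairs, take $(j,k)$ with $k$ largest. Let $\mathcal B'$ consist of $\mathcal B$ and the pairs $(j,k')$ with $k-5W\le k'\le k$. If the $\mathcal B$-run adds $j$ at test $k$, it did not add $j$ at the previous $5W$ tests. The two runs then have the same residuals at test $k$, and make the same additions through test $k$ apart from $(j,k)$.

Through test $k$, the residuals and additions of the $\mathcal B'$-run do not depend on the columns $a_{\beta j}$, $\beta\in\mathcal W_k$. Indeed, these columns enter neither the observations nor any LS fit. Given everything else, the score of $j$ against those residuals is stochastically at most $\chi^2_{2W}$. This contributes a factor $\pi_0$, and the induction hypothesis for the $\mathcal B'$-run proves the claim.

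The probability of at least $f$ false additions is therefore at most
$$(8Wm\pi_0)^f/f!\le(8eWL^2e^{-\delta L/4})^f\le e^{-f}.\qquad\blacksquare$$

### 4.2. The residual profile

Consider a visit that starts in block $\beta_0$. Continue its random walk past its removal, up to the end of block $\beta_0+W$. Define:

- $B(r)$, the change in the walk from the end of block $\beta_0$ to the end of block $\beta_0+r$, with $B(r)=0$ for $r\le0$;
- $\omega_0$, the value of the walk at the end of block $\beta_0$, scaled up to have variance $bq$;
- $\omega_r$ for $r\ge1$, the largest distance of the walk, within block $\beta_0+r$, from its value at the end of that block.

The walk stays within $|\omega_0|+\omega_r$ of $B(r)$ during block $\beta_0+r$. Set
$$\rho^2=\sum_{r=1}^W(|\omega_0|+\omega_r)^2,\qquad \sqrt\theta=(1+\delta)\left(\sqrt{\frac{2(1+\delta)L}M}+\frac\rho{\sqrt{z_*}}\right).\tag{5}$$
The pairs $(B,\rho)$ are i.i.d. across visits. By Doob's and Minkowski's inequalities, $\mathbb E\rho^2\le9Wbq\le10\ell q$, and each moment of $\rho^2/(\ell q)$ is bounded by a constant depending only on its order.

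For a positive nonincreasing sequence $z(0),z(1),\dots$, define
$$\tau=\min\Big\{1\le r\le H:\ \sum_{i=1}^r\frac{B(i)^2}{z(r-i)}\ge\theta\Big\},\qquad U(a)=\kappa\,\mathbb E\sum_{i=1}^{\bar\tau-a}B(i)^2,$$
where $\min\emptyset=\infty$ and $\bar\tau=\min(\tau,H)$. Informally, $\tau$ is the age at which the visit becomes detectable, and $U(a)$ is the undetected energy in a block of age $a$.

**Lemma 2.** There is a nonincreasing $z$ such that
$$z(a)=(1+\delta)^5\,(z_*+U(a))\quad\text{for all }a\ge0.\tag{6}$$
It is constant for $a\ge H$, and it satisfies

(i) $z(a)\le(1+\delta)z(a+1)$;

(ii) $z(0)\le z_*e^{(2+\epsilon/4)R}$;

(iii) $\mathcal E\sqrt{3\Pr(\tau=\infty)}\le\delta z_*/2$.

*Proof:* Increasing $z$ increases $\tau$, and hence $U$. Also, $U$ is nonincreasing in $a$, is bounded independently of $z$, and vanishes for $a\ge H$. So the right side of (6) is an order-preserving map on a complete lattice of nonincreasing sequences. By Tarski's theorem it has a fixed point.

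(i) Write $B(i)$ as $B(i-1)$ plus a step of variance $bq$. Minkowski's inequality gives
$$\sqrt{U(a)}\le\sqrt{U(a+1)}+\sqrt{\kappa Hbq}.$$
Since $\kappa Hbq\le d\le\delta^2z_*/100$, it follows that $\sqrt{z(a)}\le(1+\delta/10)\sqrt{z(a+1)}$.

(ii) The threshold $\theta$ has not been reached at age $\bar\tau-1$. Therefore
$$\sum_{a\ge1}\frac{B(\bar\tau-a)^2}{z(a-1)}\le\theta .$$
Moreover $\kappa\,\mathbb EB(\bar\tau-a)^2=U(a)-U(a+1)$. Taking expectations, and using (6) and (i),
$$\log\frac{z(1)}{z(H)}\le\sum_{a\ge1}\frac{z(a)-z(a+1)}{z(a+1)}\le(1+\delta)^7\kappa\,\mathbb E\theta .$$
We have $\kappa L/M\le(1+\delta)R$ and $\kappa\,\mathbb E\rho^2\le20d\le\delta^2z_*$. By (5), $\kappa\,\mathbb E\theta\le(1+\delta)^4(\sqrt{2R}+\delta)^2$. Hence
$$z(0)\le(1+\delta)^6z_*\exp\big((1+\delta)^{11}(\sqrt{2R}+\delta)^2\big).$$
Since $R\ge\epsilon$, this gives (ii) for small $\delta$.

(iii) Put $X=\mathcal E/z(0)$. By (4) and (ii), $X\ge Ce^{\epsilon R/2}$. For large $C$ we then have $R\le\sqrt X$ and $\mathcal E/z_*\le Xe^{3R}\le X^{1+6/\epsilon}$.

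Fix an integer $p\ge3+12/\epsilon$. Outside an event of probability $O_p(X^{-p})$ we have $\rho^2\le\sqrt X\,\ell q$, and so $\kappa\theta=O(\sqrt X)$. If also $\tau=\infty$, then
$$\sum_{i\le H}B(i)^2\le\theta z(0)=O\big(\mathcal E/(\kappa\sqrt X)\big)=O\big(H^2bq/\sqrt X\big).$$
The $i$-th largest eigenvalue of the covariance of $(B(1),\dots,B(H))$ is
$$\frac{bq}{4\sin^2\frac{(2i-1)\pi}{4H+2}}\ge\frac{bqH^2}{\pi^2i^2},$$
and $H\ge4p$ for large $L$. The bound on $\sum B(i)^2$ thus forces $4p$ independent standard Gaussians to be $O_p(X^{-1/4})$. This has probability $O_p(X^{-p})$. Therefore $\Pr(\tau=\infty)\le O_p(1/X)\,(z_*/\mathcal E)^2$, and $X\ge C$ gives (iii). $\blacksquare$

### 4.3. Coefficients that are not yet detectable

Fix this $z$. Define $\xi(\beta)\in\mathbb R^m$ as follows. If a visit of $j$ starts in a block $\beta_0<\beta$ and covers all of block $\beta$, put $\xi_j(\beta)=B_j(\beta-\beta_0)$. Otherwise put $\xi_j(\beta)=0$. An index has at most one visit in a window, so we label $B,\rho,\theta,\tau$ by the index.

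A visit is *weak* if $\tau_j=\infty$. It is *young* at test $k$ if $k-\beta_0\le\tau_j<\infty$.

**Lemma 3.** Let $\beta=k-a\in\mathcal W_k$ and $\bar z=z_*+U(a)$. With probability at least $1-e^{-f}$, both of the following hold.

(i) $\|x_t-\xi(\beta)\|\le5\sqrt d$ for every $t$ in blocks $\beta$ and $\beta+1$.

(ii) For every set $F$ of at most $f$ indices,
$$\sum_{j\ \text{young, weak, or in }F}\xi_j(\beta)^2\le U(a)+\delta\bar z+2d .$$

*Proof:* (i) The entries of $x_t-\xi(\beta)$ are independent centered Gaussians. At most $2\kappa$ indices are removed in these two blocks, and their entries have variance at most $\ell q$. At most $S$ other entries are nonzero, and they have variance at most $2bq$. Since $\Pr(\chi^2_u>4u)\le e^{-u/2}$, the squared norm is at most $8\kappa\ell q+8d\le25d$ for all these $t$, except with probability $2b(e^{-\kappa}+e^{-S/2})$.

(ii) At most $\kappa$ visits start in each block $k-r$. The young visits therefore have expected total energy at most
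$$\kappa\sum_{r\ge1}\mathbb E\big[B(r-a)^2\,1\{r\le\bar\tau\}\big]=U(a).$$
At most $S$ visits cover block $\beta$, and each has $\mathbb E\xi_j(\beta)^4\le3(\ell q)^2$. By Cauchy–Schwarz and Lemma 2(iii), the weak visits have expected total energy at most $\delta\bar z/2$.

Truncate each of these independent contributions at $\Lambda=\ell q\sqrt L$. By Bernstein's inequality, the truncated sum exceeds $U(a)+\delta\bar z$ with probability at most $\exp(-c\delta^2\bar z/\Lambda)\le\exp(-cS/L^{3/2})$. Here we used $d=sb\,\ell q\ge S\ell q/L$.

For the terms above the truncation level,
$$\mathbb E\exp\Big(\frac{\xi_j(\beta)^2\,1\{\xi_j(\beta)^2>\Lambda\}}{4\ell q}\Big)\le1+2e^{-\sqrt L/8}.$$
So all such terms together, over all $j$, exceed $d$ with probability at most $\exp(2Se^{-\sqrt L/8}-S/(4L))$. The remaining terms of $F$ add at most $f\Lambda\le d$. For large $L$, the three failure probabilities sum to less than $e^{-f}$. $\blacksquare$

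### 4.4. Detectable coefficients

Let $V_k$ be the set of indices that are active at some time in blocks $k-5W+1,\dots,k$. Then $|V_k|\le7S$. Let $\mathcal T_k=\{T:|T\setminus V_k|\le f\}$. Its members have $|T|\le8S\le8\eta M$, and
$$|\mathcal T_k|\le2^{7S}(em/f)^f\le e^{7S}.$$
Call $T\in\mathcal T_k$ *good for test $k$* if
$$\sigma^2+\|\xi(\beta)_{T^c}\|^2\le\frac{z(k-\beta)}{(1+\delta)^3}\quad\text{for all }\beta\in\mathcal W_k.\tag{7}$$
Let $\Gamma_j(T)$ be the score at test $k$ computed with $T$ in place of $T_{k-1}$. Define
$$J_j(k)=\sum_{\beta\in\mathcal W_k}\frac{\xi_j(\beta)^2}{z(k-\beta)},\qquad G_k(T)=\{j\notin T:\ J_j(k)\ge\theta_j,\ \Gamma_j(T)\le2(1+\delta)L\},$$
where $j$ ranges over indices with a visit in the window. Thus $G_k(T)$ consists of the detectable indices that fail the test.

**Lemma 4.** Condition on a signal satisfying Lemma 3(i) for all $\beta\in\mathcal W_k$. With probability at least $1-e^{-S}$, both of the following hold.

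(i) Every good $T$ satisfies $\sum_{j\in G_k(T)}J_j(k)\le\delta^2$.

(ii) For all $T\in\mathcal T_k$ and $\beta\in\mathcal W_k$,
$$\|(\bar A_\beta)_T^\dagger\bar y_\beta-\xi(\beta)_T\|\le\delta\sqrt{\sigma^2+\|\xi(\beta)_{T^c}\|^2}+20\sqrt d .$$

*Proof:* Fix $T$. Each event used below fails with probability $O(e^{-c\delta^4M})$, and there are $e^{O(S)}$ of them over all $T$. Since $M\ge S/\eta$, a union bound suffices when $\eta$ is small. Write $z_\beta=z(k-\beta)$ and $J_j=J_j(k)$.

(i) Let $\alpha_i'$ be row $i$ of $\bar A_\beta$, taken at frame $t(i)$. Then $r_\beta=P_\beta(v_\beta+e_\beta)$, where
$$(v_\beta)_i=(\alpha_i)_{T^c}'(x_{t(i)})_{T^c}+\text{noise}_i,\qquad (e_\beta)_i=(\alpha_i)_T'(x_{t(i)}-\xi(\beta))_T .$$
The entries of $v_\beta+e_\beta$ are independent centered Gaussians. By (7), their standard deviations are at most
$$\sqrt{z_\beta}\,(1+\delta)^{-3/2}+5\sqrt d\le\sqrt{z_\beta/(1+\delta)} .$$
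We may therefore assume $\|r_\beta\|^2\le Mz_\beta$ and $\|e_\beta\|^2\le Mz_\beta$ for all $\beta\in\mathcal W_k$.

For $j\notin T$ with $J_j>0$, put
$$Z_j=\frac1{\sqrt{MJ_j}}\sum_\beta\frac{\xi_j(\beta)}{z_\beta}\,a_{\beta j}'r_\beta .$$
Cauchy–Schwarz gives $Z_j\le\sqrt{\Gamma_j(T)}$. Condition on the columns in $T$, which fixes every $P_\beta$ and $e_\beta$. The conditional mean of $a_{\beta j}'r_\beta$ is $\sum_i(P_\beta)_{ii}(x_{t(i)})_j$. The diagonal of $P_\beta$ is nonnegative and sums to $M-|T|$. By the definition of $\rho_j$ and Cauchy–Schwarz, the conditional mean $\mu_j$ of $Z_j$ satisfies
$$\mu_j\ge(1-8\eta)\sqrt{MJ_j}-\rho_j\sqrt{M/z_*}.$$
For $j\in G_k(T)$, definition (5) then gives
$$\mu_j-Z_j\ge\Big(1-8\eta-\frac1{1+\delta}\Big)\sqrt{MJ_j}\ge\frac\delta2\sqrt{MJ_j}.$$
It remains to prove $\|Z-\mu\|\le\delta^2\sqrt M/2$.

Fix a unit vector $\phi$ indexed like $Z$. Let $u_\beta$ have entries $\phi_j\xi_j(\beta)/(z_\beta\sqrt{MJ_j})$ on these indices, and zero elsewhere. Then
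$$\sum_\beta Mz_\beta\|u_\beta\|^2=1,\qquad \phi'Z=\sum_\beta(\bar A_\beta u_\beta)'P_\beta v_\beta+\sum_\beta(\bar A_\beta u_\beta)'P_\beta e_\beta .$$
The second sum is a centered Gaussian of variance at most one.

The first sum is a quadratic form $\gamma'Q\gamma$ in a standard Gaussian vector $\gamma$, with $Q$ block diagonal. The vectors $\bar A_\beta u_\beta$ and $v_\beta$ have covariances at most $\|u_\beta\|^2I$ and $z_\beta I$. So block $\beta$ of $Q$ has rank at most $M$ and norm at most $\sqrt{z_\beta}\,\|u_\beta\|$. Thus $\|Q\|_F\le1$ and $\|Q\|\le M^{-1/2}$. The Hanson–Wright inequality [18] states that
$$\Pr(|\gamma'Q\gamma-\operatorname{tr}Q|>u)\le2\exp\big(-c\min(u^2/\|Q\|_F^2,\ u/\|Q\|)\big).$$
Hence $|\phi'(Z-\mu)|\le\delta^2\sqrt M/4$, except with probability $O(e^{-c\delta^4M})$. Apply this to a $1/2$-net of the unit sphere, which has at most $5^{7S}$ points.

(ii) Write $\bar y_\beta-(\bar A_\beta)_T\xi(\beta)_T=\tilde v+\tilde e$, where $\tilde e_i=\alpha_i'(x_{t(i)}-\xi(\beta))$. Then $\tilde v\sim\mathcal N(0,\zeta I)$ with $\zeta=\sigma^2+\|\xi(\beta)_{T^c}\|^2$, and $\tilde v$ is independent of $(\bar A_\beta)_T$. Since $|T|\le8\eta M$, standard Gaussian tail bounds [18] give, with the required probability:

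- $(\bar A_\beta)_T$ has least singular value at least $\sqrt M/2$;
- the projection of $\tilde v$ onto its range has norm at most $\delta\sqrt{M\zeta}/2$;
- $\|\tilde e\|\le10\sqrt{Md}$.

These three bounds give (ii). $\blacksquare$

### 4.5. The error bound

**Theorem 2.** For every $\epsilon\in(0,1)$ there are constants $\delta,\eta,C,L_0$ with the following property. Under Assumptions 1 and 2 and condition (4), with probability at least $1-e^{-S/L^3}$, Algorithm 1 satisfies
$$\sigma^2+\|x_t-\hat x_t\|^2\le(\sigma^2+Cg)\,e^{(2+\epsilon)R}\qquad\text{for all }t\le t_{\max}.$$
If $\hat x_t$ is projected onto the ball of radius $2\sqrt{\mathcal E}$, the same bound holds for $\sigma^2+\mathbb E\|x_t-\hat x_t\|^2$, and hence for $\sigma^2+D^*$.

*Proof:* The events of Lemmas 1, 3 and 4 hold for all $k\le t_{\max}+1$, except with probability at most $(t_{\max}+1)(2W+2)e^{-f}\le e^{-S/L^3}$. On these events we show by induction that $T_{k-1}$ is good for test $k$.

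Every member of $T_{k-1}\setminus V_k$ comes from a false addition, so $T_{k-1}\in\mathcal T_k$ by Lemma 1. Fix $\beta=k-a\in\mathcal W_k$, and put $\bar z=z_*+U(a)$. Consider an index $j\notin T_{k-1}$ with $\xi_j(\beta)\ne0$. Its visit starts in a block $\beta_0>\beta-W>k-3W$. By Step 3, $j$ was not added at any test from $\beta_0$ to $k-1$.

Let $F$ be the set of such indices that were added at one of the $5W$ tests before their $\beta_0$. Those additions were false, by Assumption 1.3 and $7Wb\le8\ell$. They occurred within the $8W$ tests before $k$, so $|F|\le f$. Lemma 3(ii) bounds the energy of the indices that are young, weak or in $F$. Call the remaining ones *late*.

Put $k'=\min(k-1,\beta+H)$. A late index has $\beta_0+\tau_j\le k'\le\beta_0+2W$. The blocks $\beta_0+1,\dots,\beta_0+\tau_j$ therefore lie in $\mathcal W_{k'}$, and the visit covers them because $(H+1)b\le\ell/2$. Since $z$ is nonincreasing, $J_j(k')\ge\theta_j$.

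A late index was not added at test $k'$ or at the $5W$ tests before it, so its score at test $k'$ did not exceed the threshold. Hence it lies in $G_{k'}(T_{k'-1})$. By the induction hypothesis, Lemma 4(i) applies at test $k'$. (For $k=1$ there are no late indices.) There are two cases.

- If $a\ge1$, then $\beta\in\mathcal W_{k'}$ and $z(k'-\beta)=z(a-1)$. The late indices have energy at most $\delta^2z(a-1)$ in block $\beta$.
- If $a=0$, they have energy at most $\delta^2z(0)$ in block $k-1$. Lemma 3(i) gives $\|\xi(k)-\xi(k-1)\|\le10\sqrt d$. Their energy in block $k$ is thus at most $2\delta^2z(0)+200d$.

By (6) and Lemma 2(i), both bounds are at most $6\delta^2\bar z$. Since $\sigma^2+2d\le z_*$,
$$\sigma^2+\|\xi(\beta)_{T_{k-1}^c}\|^2\le\sigma^2+U(a)+\delta\bar z+2d+6\delta^2\bar z\le(1+\delta)^2\bar z=\frac{z(a)}{(1+\delta)^3}.$$
This is (7), and the induction is complete.

Now let $kb\le t<(k+1)b$ with $k\ge1$. Apply (7) and Lemma 4(ii) at test $k+1$ to block $k$, together with Lemma 3(i). This gives
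$$\sqrt{\sigma^2+\|x_t-\hat x_t\|^2}\le(1+\delta)\sqrt{z(1)}+25\sqrt d\le(1+4\delta)\sqrt{z(0)} .$$
The same bound holds for $t<b$, because $\xi(1)=0$. By Lemma 2(ii), its square is at most $z_*e^{(2+\epsilon)R}$ for small $\delta$. This proves the first claim.

Finally, $\|x_t\|^2\le4\mathcal E$ except with probability $e^{-S/2}$, and in that case projection does not increase the error. By Cauchy–Schwarz, the exceptional events contribute $O(\mathcal Ee^{-S/(2L^3)})=O(\mathcal Ee^{-L/2})$ to the expected error. This is at most $g$ for large $L$, and $z_*+g\le\sigma^2+Cg$. $\blacksquare$

## 5. Comparison with the Genie-Aided KF, and the Threshold

Take $C>(80/\epsilon)^4$. Under (4), Theorem 2 then rules out the first alternative in Theorem 1, and so
$$(\sigma^2+g/200)\Big(\frac mS\Big)^{(2-\epsilon)s/n}\le\sigma^2+D^*\le(\sigma^2+Cg)\Big(\frac mS\Big)^{(2+\epsilon)s/n}.\tag{8}$$
Algorithm 1, with the final projection, attains every upper bound on $D^*$ in this section.

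**Corollary 1 (cost of not knowing the support).** Under Assumption 2 and (4), there is $C'=C'(\epsilon)$ such that
$$\frac1{C'}\Big(\frac mS\Big)^{(2-\epsilon)s/n}\le\frac{\sigma^2+D^*}{\sigma^2+D_{GA}}\le C'\Big(\frac mS\Big)^{(2+\epsilon)s/n}.$$

*Proof:* By (8), it suffices to show $g/36\le D_{GA}\le O_\epsilon(\sigma^2+g)$.

For the lower bound, use a support sequence from the proof of Theorem 1, at frame $\ell$. Consider the last $b_1$ increments of the $\lfloor S/2\rfloor$ oldest coefficients. Their components orthogonal to the last $nb_1$ measurement rows are independent of the observations. They contribute at least $(\lfloor S/2\rfloor-nb_1)qb_1\ge g/36$ to the error.

For the upper bound, the genie-aided KF is the minimum mean square error estimator. It is therefore no worse than LS on $N_{kb}$ in the last completed block $k$. By Lemmas 3(i) and 4(ii), that estimate is within $\delta\sigma+25\sqrt d$ of $x_t$. The exceptional events are handled as in Theorem 2. $\blacksquare$

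In this range, the ratio stays bounded exactly when $n$ is at least of order $s\log(m/S)$.

For the next two results, let $L\to\infty$ with $S\ge L^4$ and $n\le S/200$. Put $\mathrm{SNR}=\mathcal E/\sigma^2$.

**Corollary 2 (exact minimax error).** If $R$ stays between two positive constants, $\mathrm{SNR}\to\infty$ and $\mathrm{SNR}=o(L)$, then
$$D^*=(1+o(1))\,\sigma^2\big[(m/S)^{2s/n}-1\big].$$

*Proof:* Here $g/\sigma^2=R\cdot\mathrm{SNR}/L\to0$, and (4) eventually holds for each fixed $\epsilon$. Let $\epsilon\to0$ in (8). $\blacksquare$

**Corollary 3 (sharp threshold).** Suppose $\mathrm{SNR}\to\infty$, where $\sigma=0$ is allowed. Put
$$n^*=\frac{2s\log(m/S)}{\log\min\{\mathrm{SNR},\ \log(m/S)\}},$$
and suppose $n/n^*\to\gamma\in(0,\infty)$. If $\gamma>1$, then $D^*/\mathcal E\to0$. If $\gamma<1$, then $\liminf D^*/\mathcal E>0$.

*Proof:* Let $\psi=\min(\mathrm{SNR},L)$, so that $R=(1+o(1))(\log\psi)/(2\gamma)$. For any constant $c_1>0$,
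$$\frac{\sigma^2+c_1g}{\mathcal E}\,e^{(2\pm\epsilon)R}=\Big(\frac1{\mathrm{SNR}}+\frac{c_1R}L\Big)e^{(2\pm\epsilon)R}=\psi^{-1+(2\pm\epsilon)/(2\gamma)+o(1)} .$$
Choose $\epsilon$ small. If $\gamma>1$, this tends to zero, so (4) holds and Theorem 2 gives $D^*/\mathcal E\to0$. If $\gamma<1$, it tends to infinity while $\sigma^2/\mathcal E\to0$, so both alternatives in Theorem 1 keep $D^*/\mathcal E$ away from zero. $\blacksquare$

Without noise, each support addition thus costs $2\log(m/S)/\log\log(m/S)$ measurements. The cost stays unbounded because the motion of the other coefficients acts as noise.

## 6. Discussion and Open Problems

We have found the number of measurements needed to track a sparse random walk with a continually changing support, and shown that least squares and thresholding attain it. The algorithm differs from LS-CS mainly in recomputing past residuals and normalizing each one separately. Like the analysis in [1], ours starts from $x_0=0$.

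The results have three limits. First, the constants multiplying $g$ in (8) do not match. The threshold is sharp, but the minimax error is determined exactly only when noise dominates. We conjecture that replacing block LS by a Kalman smoother makes the ratio in Corollary 1 equal to $(1+o(1))(m/S)^{2s/n}$ for bounded $R$ and vanishing relative error.

Second, deletion is by expiry, which uses the known maximum lifetime and the waiting period in Assumption 1. Widely varying lifetimes would need a deletion test and a new analysis.

Third, the guarantees need large $\log(m/S)$, and their constants are not optimized. We have not tested the algorithm at practical sizes or analyzed it for Fourier measurements.
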